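# Linear Learnability from Coarse Data Forces Approximate Maximization on Random Menus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai proved that rational choice among $N$ alternatives is learnable from $O(N)$ examples. We prove converses which assume no consistency axiom. If a theory of choice is learnable from $O(N)$ coarse examples, then each of its agents has a ranking under which the choice from a random menu is, with high probability, among a bounded number of best available alternatives. We consider two kinds of coarse examples. In the first, the observer is told only whether the choice lies in a given category, and our result covers menus of expected size at most $N^{1/3}$. In the second, the $N$ observed options are groups of hidden alternatives, and our result covers every availability probability up to $1/2$. In the second model we also show that learnability from $o(N^{\ell+1})$ examples forces approximate maximization over sets of at most $\ell$ alternatives, and that this exponent is sharp.

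## 1 Introduction

This paper asks whether behavior that is easy to learn must resemble utility maximization.

A *choice function* $c$ on a finite set $X$ selects an element $c(S)$ from each nonempty *menu* $S\subset X$. It is *rationalizable* if it always selects the best element under some linear order. Kalai (2002) measured the learnability of a class of choice functions by its P-dimension. He showed that the rationalizable class on $n$ alternatives has dimension $n-1$, and that for $n\ge 8$ no symmetric class does better. He then asked whether learnability might be a force favoring rational behavior. He also proposed polynomial learnability as a common framework for models that are not rationalizable.

The optimality theorem leaves open whether behavior unrelated to maximization can be learned almost as quickly. We show that, from coarse data, it cannot.

A *theory* $\mathcal T$ is any family of choice functions on finite sets. Let $\mathcal T[n]$ be the class obtained by restricting a member of $\mathcal T$ to $n$ alternatives and naming them $1,\dots,n$ in all possible ways. We consider two observers.

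The first receives the answers to questions of the form "is $c(S)$ in the category $A$?" The number of examples she needs is governed by the VC-dimension of these answers, which we call the *category dimension*.

The second sees stores but not the goods in them. Given disjoint nonempty sets $B_1,\dots,B_n\subset X$, the *aggregate* of $c$ selects from $I\subset[n]$ the index of the set containing $c(\bigcup_{i\in I}B_i)$. The sets $B_i$ are fixed but unknown. Let $d(n)$ be the maximum, over $m\le n$, of the P-dimension of the class of all aggregates of members of $\mathcal T$ on $m$ sets.

For rational choice both dimensions equal $n-1$. Both are also linear for the rule that chooses the second best alternative.

Let $S_p$ be the random menu containing each alternative independently with probability $p\le 1/2$. Given a linear order, the *rank* of the choice is its position within the menu, the best element having rank $1$. An empty menu has rank $0$. A set $\mathcal P\subset(0,1/2]$ is *separated* if any two of its members differ by a factor of at least two. Examples are a single value of $p$, and $\{1/2,1/4,1/8,\dots\}$. Throughout, $C$ denotes an absolute constant which may change from line to line, $K\geq1$, and $\log$ is to base two.

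In Section 3 we prove the following theorem.

**Theorem 1.1.** *Suppose that $\mathcal T[n]$ has category dimension at most $Kn$ for every $n$. Let $c\in\mathcal T$ be defined on $N$ alternatives and let $\mathcal P$ be separated. There is a linear order such that, for all $p\in\mathcal P$ with $pN\le N^{1/3}$ and all $r\ge1$,*
$$\Pr(\operatorname{rank}c(S_p)>r)\le 2^{CK}r^{-1/3}.$$

Section 4 treats the second observer.

**Theorem 1.2.** *Suppose that $d(n)\le Kn$ for every $n$. For every $c\in\mathcal T$ and every separated $\mathcal P$ there is a linear order such that, for all $p\in\mathcal P$,*
$$\mathbb E\operatorname{rank}c(S_p)\le CK\log^3(2K).$$

These bounds do not depend on the number of alternatives or on the size of the menu.

In Section 5 we turn to polynomial learnability. A *marked set* is a pair $(a,J)$ with $a\in J\subset X$. Its *mark* is $a$ and its size is $|J|$. We call $c$ *$(\ell,r,\epsilon)$-maximizing at $p$* if the marked sets of size at most $\ell$ have a linear order with the following property. With probability at least $1-\epsilon$, either $S_p$ is empty or $c(S_p)$ is the mark of one of the $r$ best marked sets contained in $S_p$.

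For $\ell=1$ this is approximate utility maximization. For larger $\ell$, the value of an alternative may depend on $\ell-1$ reference alternatives in the menu.

**Theorem 1.3.** *Let $\epsilon>0$.*

*(1) If $\ell\ge1$ and $\liminf d(n)/n^{\ell+1}=0$, there is $r$ such that every $c\in\mathcal T$ is $(\ell,r,\epsilon)$-maximizing at every $p\le1/2$.*

*(2) If only $\liminf(\log d(n))/n=0$, the same holds for some $\ell$ and $r$ depending on $\mathcal T$ and $\epsilon$.*

Here the order may depend on $p$. Thus a theory with subquadratic $d(n)$ is approximately a theory of utility maximization, and each further power of $n$ allows at most one more reference alternative. Section 6 shows that the exponential dependence on $K$ in Theorem 1.1 is necessary, that Theorem 1.2 is optimal up to its logarithmic factor, and that the exponent $\ell+1$ is sharp.

The idea of explaining order relations by ease of description goes back to Rubinstein (1996). Salant (2011) pursues a related idea for choice, with memory as the measure of complexity. Work on learnability after Kalai's paper, such as Beigman and Vohra (2006), Salant (2007) and Basu and Echenique (2020), starts from a model and estimates its dimension. We start from the dimension and derive the model. Liao, Saito and Sandroni (2025) study what aggregation of alternatives does to the testable implications of random utility. Sections 4 and 5 rely on the global hypercontractivity of Keevash, Lifshitz, Long and Minzer (2024) and of Keller, Lifshitz and Marcus (2023).

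## 2 Dimensions and random menus

A class of choice functions *shatters* the questions "$c(S_i)\in A_i$?", $1\le i\le m$, if its members give all $2^m$ patterns of answers. The category dimension is the largest such $m$. The P-dimension is the largest such $m$ when every $A_i$ is a singleton. Both are instances of the dimensions studied by Ben-David, Cesa-Bianchi, Haussler and Long (1995).

**Remark:** Kalai's linear algebra argument shows that rational choice has category dimension $n-1$. To a question with a nonconstant answer attach the vector
$$\mathbf 1_{S\cap A}/|S\cap A|-\mathbf 1_{S\setminus A}/|S\setminus A|.$$
Any $n$ such vectors satisfy a nontrivial linear relation. No order answers "yes" exactly where the coefficient is positive, since the relation would then be positive at the best alternative involved. Aggregates of rational choice functions are rational, so also $d(n)=n-1$.

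For the second best rule, give the alternatives rapidly increasing weights $x_i$, and put $s_j=1$ on $A$ and $s_j=-1$ elsewhere. The answer is the sign of $\sum_{i\ne j}s_jx_i^2x_j+\sum_js_jx_j$, summed over the menu. In an aggregate, only the two best elements of each set need weights. Warren's theorem, applied as in Kalai's paper, now shows that both dimensions are linear.

Let $w(n)$ be the largest number of distinct alternatives that a member of $\mathcal T$ chooses from the unions of at most $n$ given disjoint sets.

**Lemma 2.1.** $w(n)\le d(2n)+2n$.

**Proof:** Fix $c$ and the sets, and call the alternatives chosen from their unions *winners*. Split each set with at least three winners into two parts. Keep one fixed winner in each part, and distribute the other winners between the parts in all possible ways. There are at least as many movable winners as the total number of winners minus $2n$.

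For each movable winner take a union from which it is chosen. This union is unchanged by the distribution, and the aggregate selects the part containing that winner. We thus obtain one question per movable winner, and these questions are shattered. □

For a choice function $c$, put
$$q_p(a)=\Pr(c(S_p)=a\mid a\in S_p),\qquad V_{p,t}=\{a:q_p(a)\ge2^{-t}\}\quad(t=1,2,\dots).$$
Since $\sum_a p\,q_p(a)\le1$, we always have $p|V_{p,t}|\le2^t$. The next lemma builds an order from these sets.

**Lemma 2.2.** *Let $\mathcal P$ be separated, let $\Lambda\ge1$, and let $\psi$ be increasing with $\psi(t)\ge t$. Suppose that $p|V_{p,t}|\le\Lambda\psi(t)^{2/3}$ for all $p\in\mathcal P$ and all $t$. Then there is a linear order such that, for all these $p$ and $t$,*
$$\Pr\big(\operatorname{rank}c(S_p)>30\Lambda\psi(t)\big)\le2^{-t}+\sum_{s>t}2^{1-s}p|V_{p,s}|.$$

**Proof:** Give $a$ the score $\min\{\psi(t)/p:p\in\mathcal P,\ a\in V_{p,t}\}$, or $\infty$ if there is no such pair. Lower scores are better, and ties are broken arbitrarily. The sets $V_{p,t}$ increase with $t$, so the number of alternatives of score at most $y$ is at most
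$$\sum_{p\in\mathcal P,\ p\ge1/y}\Lambda(py)^{2/3}/p\le5\Lambda y .$$

Take $y=\psi(t)/p$. The number of these alternatives in $S_p$ is binomial with mean at most $5\Lambda\psi(t)$. By Chernoff's bound it exceeds $30\Lambda\psi(t)$ with probability at most $2^{-t}$. If $c(S_p)\in V_{p,t}$, this number bounds the rank. Finally, each $a\in V_{p,s}\setminus V_{p,s-1}$ is chosen with probability less than $2^{1-s}p$. □

## 3 Learning from categories

If a group of alternatives always appears as a whole, permuting its members changes no menu, but it does change the name of the chosen alternative. When many members of the group are sometimes chosen, this gives many independent answers.

**Lemma 3.1.** *Let $Q_1,\dots,Q_m$ be disjoint subsets of $Y\subset X$ with nonempty union $Q$. Suppose that each $a\in Q$ is chosen by $c\in\mathcal T$ from a menu $S_a\subset Y$ which either contains or avoids each $Q_i$. Then the category dimension of $\mathcal T[|Y|]$ is at least*
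$$\frac{|Q|}{16}\log\frac{|Q|}{4m}.$$

**Proof:** Let $\pi$ permute each $Q_i$ and fix the rest of $Y$. The relabeled function $S\mapsto\pi(c(\pi^{-1}S))$ chooses $\pi(a)$ from $S_a$. We may therefore ask any yes-or-no question about $\pi(a)$, and we may treat the groups separately.

Consider a group of size $b\ge4$. Choose $s=2^h$ with $b/4<s^2\le b$, and identify $s^2$ of its elements with the plane $\mathbb F_s^2$. Select $s^2/2$ elements $a$ of the group and assign them slopes $\lambda_a\in\mathbb F_s$, using each slope $s/2$ times. For each selected $a$, ask for the $h$ bits of $y-\lambda_ax$, where $\pi(a)=(x,y)$.

A pattern of answers prescribes for each $a$ a line of slope $\lambda_a$. A set of selected elements using $j$ slopes has at most $js/2$ members, and their lines cover at least $js-\binom j2\ge js/2$ points. By Hall's theorem the lines have distinct representatives, so some $\pi$ realizes the pattern.

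The group thus contributes $hs^2/2\ge(b/16)\log(b/4)$ questions. This lower bound is trivial for $b<4$. Sum over the groups and use convexity. □

**Proposition 3.2.** *Under the hypothesis of Theorem 1.1, for every $p\le 1/2$ and with $k=pN$,*
$$p|V_{p,t}|\le2^{CK}t+32\cdot2^tk^2/N.$$

**Proof:** Write $V=V_{p,t}$ and $M=2^{t+1}$. If $|V|\le Mk$ or $Mp>1/16$, the second term alone bounds $p|V|$. Assume that neither holds.

Put $m=\lceil8t/p\rceil$ and $u=1/m$. Distribute the elements of $V$ independently and uniformly among groups $U_1,\dots,U_m$. Independently, draw $M$ independent random sets $W_1,\dots,W_M$. Each contains the elements of $X$ independently, with probability $(p-u)/(1-u)$ on $V$ and $p$ elsewhere. Every $U_i\cup W_j$ is then distributed as $S_p$.

Fix $a\in V$ and condition on $a\in U_i$. Let $Z=U_i\setminus\{a\}$ and
$$g(Z)=\Pr(c(U_i\cup W_1)=a\mid Z).$$
Then $\mathbb Eg=q_p(a)$. We claim that $g\ge q_p(a)/2$ with probability at least $1/2$.

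Since $8tu\le p$, we can represent $S_p\setminus\{a\}$ as the union of $8t$ independent copies of $Z$ and one further independent set. Condition on $a$ being chosen when it is added to this union. This event has probability at least $2^{-t}$, so the conditioned joint law has relative entropy at most $t$ nats with respect to the original product law.

Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. By symmetry, each copy of $Z$ therefore has relative entropy at most $1/8$. Its conditioned law has density $g/q_p(a)$, and by Pinsker's inequality it is within total variation distance $1/4$ of the original law. Hence $\Pr(g<q_p(a)/2)\le1/2$, as claimed.

When $g\ge q_p(a)/2\ge1/M$, the element $a$ is chosen from some $U_i\cup W_j$ with probability at least $1-1/e$. Let $Q$ consist of those $a\in V$ that are chosen in this way and lie in no $W_j$. Then
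$$\Pr(a\in Q)\ge\tfrac12(1-1/e)-Mp\ge\tfrac14 .$$
It follows that $|Q|\ge|V|/8$ with probability at least $1/7$. By Markov's inequality, $|\bigcup W_j|>8|V|$ with probability less than $1/8$. Fix an outcome in which $|Q|\ge|V|/8$ and $Y=V\cup\bigcup W_j$ has at most $9|V|$ elements.

The menu $U_i\cup W_j$ contains $Q_i=Q\cap U_i$ and avoids the other sets $Q_{i'}$. Lemma 3.1 gives
$$\frac{|Q|}{16}\log\frac{|Q|}{4m}\le9K|V|\le72K|Q|.$$
Thus $|V|\le8|Q|\le2^{CK}m$, and $m\le9t/p$. □

**Proof of Theorem 1.1:** Apply Lemma 2.2 with $\Lambda=1$ and $\psi(t)=2^{3t/2}$. If $k^3\le N$, Proposition 3.2 and the trivial bound $p|V_{p,s}|\le k$ give
$$p|V_{p,s}|\le2^{CK}s+\min(k,\,32\cdot2^s/k)\le2^{CK}s+6\cdot2^{s/2}.$$
So the rank exceeds $30\cdot2^{3t/2}$ with probability at most $2^{CK}2^{-t/2}$. Take the largest $t$ with $30\cdot2^{3t/2}\le r$. If there is no such $t$, the asserted bound exceeds one. □

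## 4 Learning from aggregated alternatives

### 4.1 Correlated menus

Fix $p\le1/2$. For a family $\mathcal A$ of subsets of $X$, write
$$\mu(\mathcal A)=\Pr(S_p\in\mathcal A),\qquad \mu_J(\mathcal A)=\Pr(S_p\in\mathcal A\mid J\subset S_p),\qquad \gamma(\mathcal A)=\max_J2^{-|J|}\mu_J(\mathcal A).$$
Since $1-p\ge1/2$, for all $I\subset J$ we have
$$\Pr(S_p\in\mathcal A\mid S_p\cap J=I)\le2^{|J\setminus I|}\mu_I(\mathcal A)\le2^{|J|}\gamma(\mathcal A).\tag{4.1}$$
We write $\mathcal A_a=\{S:c(S)=a\}$.

Let $\sigma=\sqrt{p(1-p)}$ and $\chi_J(S)=\prod_{x\in J}(\mathbf 1_{x\in S}-p)/\sigma$. Expand a function of the menu as $f=\sum\hat f(J)\chi_J$, and put $T_\rho f=\sum\rho^{|J|}\hat f(J)\chi_J$.

Two copies of $S_p$ are *$\rho$-correlated* if the pairs of indicators of different alternatives are independent and each pair has correlation $\rho$, possibly negative. For $f=\mathbf 1_{\mathcal A}$, the probability that both copies lie in $\mathcal A$ is
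$$\operatorname{Stab}_\rho(\mathcal A)=\sum_J\rho^{|J|}\hat f(J)^2 .$$
Finally, let $\Delta_Jf$ be the iterated difference of $f$ in the coordinates of $J$, so that $\|\Delta_Jf\|_2^2=\sigma^{-2|J|}\sum_{I\supset J}\hat f(I)^2$.

We use two known inequalities.

**Theorem A** (Keevash, Lifshitz, Long and Minzer, Theorem 1.3 of the arXiv version). *For $p\le1/2$ and every real $f$,*
$$\|T_{1/5}f\|_4^4\le\|f\|_2^2\,\max_J\|\Delta_Jf\|_2^2 .$$

**Theorem B** (Keller, Lifshitz and Marcus, Theorem 1.5 with $r=2$). *Let $f$ be $\{0,1\}$-valued with mean $\mu>0$. Suppose that, for every $j$, fixing any $j$ coordinates in any way leaves a mean of at most $2^j\mu$. Then for $1\le i\le\frac14\ln(1/\mu)$,*
$$\sum_{|J|=i}\hat f(J)^2\le\mu^2\big(C\ln(1/\mu)/i\big)^i .$$

**Lemma 4.1.** *Write $\mu=\mu(\mathcal A)$ and $\gamma=\gamma(\mathcal A)$.*

*(1) If $|\rho|\le1/15$, then $\operatorname{Stab}_\rho(\mathcal A)\le\mu\gamma^{1/4}$.*

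*(2) If $p\le1/30$ and $\rho=-p/(1-p)$, the correlation of disjoint menus, then $\operatorname{Stab}_\rho(\mathcal A)\le\mu^{5/4}$.*

*(3) If $\gamma=\mu\ge2^{-\tau}$, then $\operatorname{Stab}_\rho(\mathcal A)\le2\mu^2e^{C|\rho|\tau}$ for all $|\rho|\le1$.*

**Proof:** Let $f=\mathbf 1_{\mathcal A}$ and $0\le\lambda\le1$. Hölder's inequality and Theorem A, applied to $T_\lambda f$, give for $|\rho|\le\lambda/5$
$$\operatorname{Stab}_\rho(\mathcal A)\le\mu^{3/4}\|T_{\lambda/5}f\|_4\le\mu\Big(\max_J\lambda^{2|J|}\|\Delta_Jf\|_2^2\Big)^{1/4}.$$
By (4.1) and the triangle inequality, $\|\Delta_Jf\|_2^2\le8^{|J|}\gamma$. Taking $\lambda=1/3$ proves (1). Also $\|\Delta_Jf\|_2^2\le\sigma^{-2|J|}\mu$, and $p/(1-p)\le\sigma/5$ for $p\le1/30$. Taking $\lambda=\sigma$ proves (2).

In (3), Theorem B applies by (4.1). The levels $i\le\frac14\ln(1/\mu)$ contribute at most $\mu^2\sum_i(C|\rho|\tau)^i/i!$. If $|\rho|\le e^{-4}$, the higher levels contribute at most $\mu^2$. If $|\rho|>e^{-4}$, use $\operatorname{Stab}_\rho(\mathcal A)\le\mu\le2^\tau\mu^2$ instead. □

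### 4.2 Random aggregation

Let $L\le n$ and $np\le L$. In the *$(n,L)$-experiment*, each alternative is independently placed in one of $B_1,\dots,B_n$, with probability $p/L$ for each, and is otherwise discarded. Write $U_I=\bigcup_{i\in I}B_i$.

For $|I|=L$ the menu $U_I$ is distributed as $S_p$. If two such index sets share $j$ indices, their menus are $\rho$-correlated with
$$\rho=\frac{j/L-p}{1-p}.\tag{4.2}$$

**Proposition 4.2.** *Let $\tau\ge2$ be an integer, $L=\tau^2$ and $n=\lfloor L/p\rfloor$. If $\gamma(\mathcal A)\ge2^{-\tau}$, then with probability at least $1/C$ some union $U_I$ in the $(n,L)$-experiment belongs to $\mathcal A$.*

**Proof:** We begin with the maximality device familiar from the sunflower argument of Alweiss, Lovett, Wu and Zhang (2021). Choose $J$ attaining $\gamma(\mathcal A)$, and let
$$\mathcal A^*=\{S\subset X\setminus J:S\cup J\in\mathcal A\}.$$
Then $|J|\le\tau$, and $\mu^*=\mu(\mathcal A^*)$ satisfies $\gamma(\mathcal A^*)=\mu^*\ge2^{-\tau}$.

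An alternative is discarded with probability less than $p/L$. So with probability at least $3/4$ no element of $J$ is discarded. Condition on such a placement of $J$, and fix $\tau$ indices whose sets cover $J$. Among the $L$-sets $I$ containing these indices, let $F$ be the fraction with $U_I\in\mathcal A$. Then
$$\mathbb EF=\mu^*,\qquad \mathbb EF^2=\mathbb E\operatorname{Stab}_\rho(\mathcal A^*),$$
where $\rho$ is given by (4.2) and $j$ is the overlap of two independent such sets.

The variable $j-\tau$ is hypergeometric with mean $(L-\tau)^2/(n-\tau)$. Since $p\le L/n\le p+1/L$, we have $pL\le\mathbb Ej\le pL+\tau+1$. Hence
$$|\rho|\tau\le3+2|j-\mathbb Ej|/\sqrt L.$$
Hoeffding's inequality for sampling without replacement gives $\Pr(|j-\mathbb Ej|\ge z\sqrt L)\le2e^{-2z^2}$. Lemma 4.1(3) now yields $\mathbb EF^2\le C(\mu^*)^2$. Therefore $\Pr(F>0)\ge(\mathbb EF)^2/\mathbb EF^2\ge1/C$. □

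**Proof of Theorem 1.2:** If $a\in V_{p,t}$, then $\gamma(\mathcal A_a)\ge q_p(a)/2\ge2^{-t-1}$. By Proposition 4.2 with $\tau=t+1$, the expected number of distinct alternatives chosen from unions is at least $|V_{p,t}|/C$. Lemma 2.1 gives $w(n)\le4Kn$, so
$$p|V_{p,t}|\le CKt^2.$$
Apply Lemma 2.2 with $\Lambda=CK$ and $\psi(t)=t^3$. We obtain one order for which
$$\Pr(\operatorname{rank}c(S_p)>CKt^3)\le CKt^22^{-t}$$
for all $p\in\mathcal P$ and all $t$. Summing this tail over $t\ge2\log(2K)$ bounds the expected rank by $CK\log^3(2K)$. □

## 5 Polynomial learnability and more complex choice

### 5.1 Witnesses

Say that a menu $S$ has a *$(D,\theta)$-witness* if $S$ is empty, or if some $J\subset S$ with $|J|\le D$ satisfies $\mu_J(\mathcal A_{c(S)})\ge\theta$. A witness is a small part of the menu from which the choice can be guessed with probability at least $\theta$. The notion is modeled on the boosting sets in Bourgain's appendix to Friedgut (1999).

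A superset of a witness is often a witness too, so we first pass to a sparse family.

**Lemma 5.1.** *Let $D\ge1$ and $\theta'=\theta(2D)^{-D}$. There is a family $\mathcal F$ of pairs $(a,I)$, each with $|I|\le D$ and $\mu_I(\mathcal A_a)\ge\theta'$, such that*
$$\sum_{(a,I)\in\mathcal F}p^{|I|}\le9/\theta'^2 .$$
*Moreover, whenever $|J|\le D$ and $\mu_J(\mathcal A_a)\ge\theta$, there is $(a,I)\in\mathcal F$ with $I\subset J$.*

**Proof:** Let $f_a=\mathbf 1_{\mathcal A_a}$ and
$$e_a(I)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\mu_{I'}(\mathcal A_a)=\hat f_a(I)\Big(\frac{1-p}{p}\Big)^{|I|/2}.$$
By Parseval's identity, $\sum_{a,I}p^{|I|}e_a(I)^2\le\sum_a\mu(\mathcal A_a)\le1$. Let $\mathcal F$ consist of the pairs with $|I|\le D$, $\mu_I(\mathcal A_a)\ge\theta'$ and $e_a(I)\ge\theta'/3$. The bound on the sum follows.

Given $a$ and $J$, choose $I\subset J$ maximizing $(2D)^{-|I|}\mu_I(\mathcal A_a)$. Then $\mu_I(\mathcal A_a)\ge\theta'$, and
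$$e_a(I)\ge\mu_I(\mathcal A_a)\Big(2-\big(1+\tfrac1{2D}\big)^D\Big)\ge\theta'/3 .\qquad\square$$

**Lemma 5.2.** *If $S_p$ has a $(D,\theta)$-witness with probability at least $1-\epsilon$, then $c$ is $(D,r,2\epsilon)$-maximizing at $p$, where $r$ depends only on $D$, $\theta$ and $\epsilon$.*

**Proof:** Suppose first that $p<\theta'$. Every $(a,I)\in\mathcal F$ is then a marked set, because $a\notin I$ implies $\mu_I(\mathcal A_a)\le p$. Put $\mathcal F$ at the top of the order. By Markov's inequality, with probability at least $1-\epsilon$ the menu contains at most $9/(\epsilon\theta'^2)$ members of $\mathcal F$. A nonempty menu with a witness contains one whose mark is the chosen alternative.

If $p\ge\theta'$, a choice $a$ with a witness satisfies $\mu(\mathcal A_a)\ge\theta'^D\theta$. There are at most $1/(\theta'^D\theta)$ such alternatives. Put their marked singletons at the top. □

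### 5.2 Existence of witnesses

We use the following observation twice. In the $(n,L)$-experiment, declare some $L$-sets $I$ with $U_I\neq\emptyset$ to be *bad*, in a way that may depend on the outcome. Let $I,I'$ be independent uniform $L$-sets. Then
$$\Pr(I\text{ is bad})^2\le w(n)\,\Pr\big(I,I'\text{ are bad and }c(U_I)=c(U_{I'})\big).\tag{5.1}$$
Indeed, given the sets $B_i$, let $\nu_a$ be the fraction of $L$-sets that are bad and have choice $a$. At most $w(n)$ of these numbers are nonzero, so $(\sum\nu_a)^2\le w(n)\sum\nu_a^2$. Now take expectations and use Jensen's inequality.

**Proposition 5.3.** *Suppose that $\liminf(\log d(n))/n=0$, and let $\epsilon>0$. There are $D$ and $\theta$ such that, for all $c\in\mathcal T$ and $p\le1/2$, the menu $S_p$ has a $(D,\theta)$-witness with probability at least $1-\epsilon$.*

**Proof:** For $0<\eta<1$, let $\mathcal A'_a$ consist of those $S\in\mathcal A_a$ in which every $J\subset S$ satisfies $2^{-|J|}\mu_J(\mathcal A_a)<\eta$. Then $\gamma(\mathcal A'_a)\le\eta$, since a set $J$ violating this inequality lies in no member of $\mathcal A'_a$. Every menu outside $\bigcup_a\mathcal A'_a$ has a $(\lceil\log(1/\eta)\rceil,\eta)$-witness.

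Take $L\ge200$ and $n=\lfloor L/\max(p,1/200)\rfloor$. Then $n\le200L$ and $0\le L/n-p\le1/100$. By Hoeffding's inequality, the overlap $j$ of $I$ and $I'$ satisfies $|j/L-L/n|\le1/50$ except with probability $2e^{-L/1250}$. When this inequality holds, (4.2) gives $|\rho|\le1/15$.

Call $I$ bad if $U_I\in\bigcup_a\mathcal A'_a$. By (5.1) and Lemma 4.1(1),
$$\mu\Big(\bigcup_a\mathcal A'_a\Big)^2\le w(200L)\big(\eta^{1/4}+2e^{-L/1250}\big).$$
The functions $d$ and $w$ are nondecreasing. By the hypothesis and Lemma 2.1, we can choose $L$, and then $\eta$, so that the right side is at most $\epsilon^2$. □

Part (2) of Theorem 1.3 follows from Proposition 5.3 and Lemma 5.2.

### 5.3 The number of reference alternatives

For part (1) we cut the menu at random into many pieces. We show that $\ell$ of the pieces suffice to guess the choice, and that the part of a witness lying in those pieces is again a witness.

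**Proof of Theorem 1.3(1):** Take $D,\theta$ from Proposition 5.3. Take $\mathcal F$ from Lemma 5.1 and put $\Lambda=9/\theta'^2$. Choose the following parameters in turn:

- an integer $L>\max(\ell,D^2/\epsilon)$;
- an integer $n\ge L$ with $w(n)(L^2/n)^{\ell+1}\le\epsilon^2/2$, which exists by the hypothesis and Lemma 2.1;
- $\delta>0$ with $w(n)\delta^{1/4}\le\epsilon^2/2$;
- $p_0=\min(1/30,L/n)$;
- $\theta_1=\min\big(p_0^D\theta,\ \epsilon\delta/(2^{L+D}\Lambda)\big)$.

None of them depends on $c$ or $p$. We will show that $S_p$ has an $(\ell,\theta_1)$-witness with probability at least $1-4\epsilon$. Since $\epsilon$ is arbitrary, Lemma 5.2 then completes the proof.

If $p\ge p_0$, a $(D,\theta)$-witness for the choice $a$ gives $\mu(\mathcal A_a)\ge p_0^D\theta\ge\theta_1$, so the empty set is the required witness. Assume from now on that $p<p_0$.

*Step 1: $\ell$ pieces suffice.* Consider the $(n,L)$-experiment. For an $L$-set $I$ and $T\subset I$ with $|T|\le\ell$, put
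$$\pi_T(a)=\Pr(c(U_I)=a\mid U_T).$$
This does not depend on which $I\supset T$ is used. Call $I$ bad if $U_I\ne\emptyset$ and $\pi_T(c(U_I))<\delta$ for every such $T$.

Two random $L$-sets share more than $\ell$ indices with probability at most $(L^2/n)^{\ell+1}$. Suppose instead that $T=I\cap I'$ has at most $\ell$ elements. Given $U_T$, the sets $U_{I\setminus T}$ and $U_{I'\setminus T}$ are disjoint random menus on $X\setminus U_T$, with a common availability probability at most $p$. By Lemma 4.1(2), the conditional probability that $I$ and $I'$ are both bad and have the same choice is at most
$$\sum_{a:\ \pi_T(a)<\delta}\pi_T(a)^{5/4}\le\delta^{1/4}.$$
By (5.1) and symmetry, each $L$-set is bad with probability at most $\epsilon$.

*Step 2: the witness is spread over the pieces.* Let $S=U_{[L]}$. If $S$ is nonempty and has a $(D,\theta)$-witness, fix a pair $(c(S),J(S))\in\mathcal F$ with $J(S)\subset S$, depending only on $S$. Given $S$, its elements lie in independent uniform pieces. So two elements of $J(S)$ share a piece with probability at most $D^2/L\le\epsilon$.

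Combining this with Step 1, with probability at least $1-3\epsilon$ either $S$ is empty or there is $T\subset[L]$ such that
$$|T|\le\ell,\qquad \pi_T(c(S))\ge\delta,\qquad |J(S)\cap U_T|\le\ell .$$

*Step 3: the intersection is a witness.* Fix $T$, a pair $(a,J)\in\mathcal F$, and a set $H\subset J$ with $\mu_H(\mathcal A_a)<\theta_1$. Consider the event
$$J\subset S,\qquad J\cap U_T=H,\qquad \pi_T(a)\ge\delta .$$
Given $U_T$, the remaining alternatives enter $S$ independently, each with probability at most $p$. The event therefore has probability at most
$$p^{|J\setminus H|}\Pr\big(H\subset U_T,\ \pi_T(a)\ge\delta\big)\le\frac{p^{|J\setminus H|}}{\delta}\Pr\big(H\subset S,\ S\in\mathcal A_a\big)\le\frac{p^{|J|}\theta_1}{\delta}.$$
The sum over all $T$, $(a,J)$ and $H$ is at most $2^{L+D}\Lambda\theta_1/\delta\le\epsilon$. If none of these events occurs, the set $J(S)\cap U_T$ from Step 2 is an $(\ell,\theta_1)$-witness. □

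## 6 Optimality of the bounds

### 6.1 The dependence on $K$

Let $R$ be a multiple of $30$. Divide $X$ into $R$ equal classes and fix a linear order. From a menu $S$, choose the best element in the class numbered $|S|\bmod R$. If that class is absent, choose the best element of $S$.

The category dimension on $n$ alternatives is $O(n\log R)$. Indeed, once the classes are fixed, in one of $R^n$ ways, each question concerns the best element of a known set. The Remark in Section 2 and Sauer's lemma allow at most $(em/n)^n$ patterns on $m\ge n$ such questions. Shattering therefore requires $2^m\le R^n(em/n)^n$.

Similarly, $d(n)=O(Rn)$. For each of the $n$ sets, fix its size modulo $R$ and the classes it meets. This can be done in at most $(R2^R)^n$ ways. Each question then concerns one linear order on at most $Rn$ points, namely the best element of each class in each set.

Now let $N\to\infty$ with $p=N^{-2/3}$. Every alternative is chosen with probability at most $(1/R+o(1))p$. Take any order and put $r=R/30$. The choice lies among the best $\lceil 4r/p\rceil$ alternatives of $X$ with probability at most $2/15+o(1)$. By Chernoff's bound, the menu contains fewer than $r$ of those alternatives with probability at most $1/3$. Hence, for large $N$, the rank exceeds $R/30$ with probability at least $1/2$.

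The rank can thus be $2^{\Omega(K)}$ in Theorem 1.1 and $\Omega(K)$ in Theorem 1.2.

### 6.2 The exponent

Let $\mathcal M_m$ be the theory in which the agent orders the marked sets of size at most $m$ and chooses the mark of the best one contained in the menu. For example, $\mathcal M_2$ includes the rules in which the most salient available alternative determines the preference used, as in Kıbrıs, Masatlioglu and Suleymanov (2023).

**Proposition 6.1.** *Let $m=\ell+1$ and $\kappa=m!/m^m$. The theory $\mathcal M_m$ has $d(n)=O(n^{m})$. For every $r$, some member of $\mathcal M_m$ fails to be $(\ell,r,\kappa/2)$-maximizing at some $p\le1/2$.*

**Proof:** Given $B_1,\dots,B_n$, send each marked set inside their union to the index of its mark together with the indices it meets. Order the marked subsets of $[n]$ by their best preimages, placing those with no preimage last. This shows that aggregates stay in $\mathcal M_m$. With rapidly increasing weights on the marked sets, the answer to each question is the sign of a linear form in $O(n^m)$ weights. Hence $d(n)=O(n^m)$.

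For the second assertion, place the marked sets of size $m$ first, in uniformly random order. Fix $n\ge2m$, put $p=m/n$, and run the $(n,m)$-experiment as $|X|\to\infty$. For an $m$-set $I$, the best marked set in $U_I$ meets all $m$ pieces with probability $\kappa+o(1)$.

Condition on its identity when it does. For $I'\ne I$ it is not contained in $U_{I'}$. By symmetry, the choice from $U_{I'}$ is then uniform within whichever piece contains it, so it equals the choice from $U_I$ with probability $o(1)$. The expected number of distinct choices from the $\binom nm$ unions is therefore at least $(\kappa-o(1))\binom nm$. Fix an order for which this holds.

Suppose that the resulting function is $(\ell,r,\kappa/2)$-maximizing at $p$. Each of the $r$ best marked sets of size at most $\ell$ in $U_I$ is also among the $r$ best in a union of $\ell$ pieces. Such sets supply at most $rn^\ell$ marks in total. The expected number of distinct choices is then at most $rn^\ell+\frac\kappa2\binom nm$. This is a contradiction when $n$, and then $|X|$, are large enough. □

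## 7 Conclusion

Kalai showed that maximization makes choice easy to learn. For coarse data and random menus we have proved an approximate converse. Linear learnability forces the agent to choose near the top of a ranking. Under aggregation, polynomial learnability forces her to choose near the top of a ranking of small sets, and the degree of the polynomial bounds their size.

These are necessary conditions for learnability and are not sufficient. Kalai's class of functions that choose freely between the two best alternatives has bounded rank and exponential P-dimension.

The coarseness of the data is used in every proof. We do not know whether Theorem 1.1 remains true, for some bound on the rank, when only the P-dimension of $\mathcal T[n]$ is assumed to be linear.

## References

[1] Alweiss, R., S. Lovett, K. Wu and J. Zhang (2021), Improved bounds for the sunflower lemma, Annals of Mathematics 194, 795–815.

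[2] Basu, P. and F. Echenique (2020), On the falsifiability and learnability of decision theories, Theoretical Economics 15, 1279–1305.

[3] Beigman, E. and R. Vohra (2006), Learning from revealed preference, Proc. 7th ACM Conference on Electronic Commerce, 36–42.

[4] Ben-David, S., N. Cesa-Bianchi, D. Haussler and P. Long (1995), Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions, J. Computer and System Sciences 50, 74–86.

[5] Friedgut, E. (1999), Sharp thresholds of graph properties, and the $k$-SAT problem, with an appendix by J. Bourgain, J. Amer. Math. Soc. 12, 1017–1054.

[6] Kalai, G. (2002), Statistical learnability and rationality of choice, preprint. Published as: Learnability and rationality of choice, J. Economic Theory 113 (2003), 104–117.

[7] Keevash, P., N. Lifshitz, E. Long and D. Minzer (2024), Hypercontractivity for global functions and sharp thresholds, J. Amer. Math. Soc. 37, 245–279; arXiv:1906.05568.

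[8] Keller, N., N. Lifshitz and O. Marcus (2023), Sharp hypercontractivity for global functions, arXiv:2307.01356.

[9] Kıbrıs, Ö., Y. Masatlioglu and E. Suleymanov (2023), A theory of reference point formation, Economic Theory 75, 137–166.

[10] Liao, Y., K. Saito and A. Sandroni (2025), Random utility with aggregation, arXiv:2506.00372.

[11] Rubinstein, A. (1996), Why are certain properties of binary relations relatively more common in natural language?, Econometrica 64, 343–356.

[12] Salant, Y. (2007), On the learnability of majority rule, J. Economic Theory 135, 196–213.

[13] Salant, Y. (2011), Procedural analysis of choice rules with applications to bounded rationality, American Economic Review 101, 724–748.
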